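# From the Perceptron Algorithm to Quadratic Networks: A Novikoff Theorem for Gradient Descent with Random Outer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Novikoff's theorem bounds the number of perceptron steps by $R^2/\mu^2$ on every separable dataset. Tyurin (2025) used it to explain why logistic regression with gradient descent (LR+GD) works with large step sizes, and asked for an analysis of the *generalized perceptron algorithm* that arises for nonlinear models. We provide one for networks that are quadratic in their trainable weights, assuming only that the network can separate the data. First, if the frozen outer weights are drawn uniformly from $[0,1]$, then the generalized perceptron and plain LR+GD find a separator in a number of steps that is polynomial in $R/\mu$ and logarithmic in the dimension. Here $\mu$ is the nuclear-norm margin. For the single-sample perceptron, the width can also be polylogarithmic in the dimension and the sample size. Second, the spread of the outer weights is essential: with equal outer weights, for every step size $\gamma\le 1/R$, the perceptron can cycle forever on a dataset with constant margin, however wide the network is. Third, adding weight decay gives the rate $\widetilde{\mathcal O}(R^2/\mu^2)$, which is optimal as a mistake bound up to logarithms.

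## 1 Introduction

We study binary classification of a dataset $\{(a_i,y_i)\}_{i=1}^n$, $y_i\in\{-1,1\}$, by a network with $m$ neurons $\theta=(\theta_1,\dots,\theta_m)$, $\theta_j\in\mathbb R^d$:
$$g(a;\theta):=\frac12\sum_{j=1}^m c_j\,\theta_j^\top\Phi(a)\theta_j. \tag{1}$$
Here $\Phi(a)$ is a symmetric $d\times d$ matrix, and the outer weights $c_j>0$ are not trained. Let $A_i:=y_i\Phi(a_i)$ and $h_i(\theta):=y_i\,g(a_i;\theta)$. The task is to
$$\text{find }\theta\text{ such that }h_i(\theta)>0\quad\forall i\in[n]. \tag{2}$$

For example, take $\theta_j=(u_j,v_j)$ and $\Phi(a)=\begin{pmatrix}0&M(a)\\M(a)^\top&0\end{pmatrix}$, so that neuron $j$ outputs $c_ju_j^\top M(a)v_j$. The choice $M(a)=aa^\top$ gives a two-layer network with gated units. If the rows of $M(a)$ are shifts of $a$, we get a two-layer linear convolutional network with $m$ channels. A general $M(a)$ gives matrix factorization.

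We have $h_i(\theta)=\langle A_i,X(\theta)\rangle$, where $X(\theta):=\frac12\sum_jc_j\theta_j\theta_j^\top\succeq0$. Hence the following condition is necessary for (2) to be feasible. It is our only assumption on the data.

**Assumption 1.1.** $\displaystyle\mu:=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{i\in[n]}\langle A_i,X\rangle>0.$

Let $R$ be an upper bound on the operator norms $\|A_i\|$. We initialize as follows.

**Assumption 1.2.** The $c_j$ are uniform on $[0,1]$, and $\theta_j^0=\sigma z_j$, where $\sigma>0$ and the $z_j$ are uniform on the unit sphere. All these variables are independent.

### 1.1 Gradient Descent and the Generalized Perceptron

Our methods take steps $\theta^{t+1}=\theta^t+\gamma\sum_iw_{t,i}\nabla h_i(\theta^t)$ with weights $w_{t,i}\ge0$. Equivalently,
$$\theta_j^{t+1}=(I+\gamma c_jB_t)\,\theta_j^t,\qquad B_t:=\sum_{i=1}^nw_{t,i}A_i. \tag{3}$$
Let $S_t:=\{i:h_i(\theta^t)\le0\}$ and $q_{t,i}:=(1+\exp h_i(\theta^t))^{-1}$. The five methods of Tyurin (2025), applied to (1), are listed below. LR+GD is gradient descent on $\frac1n\sum_i\log(1+e^{-h_i(\theta)})$.

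| Method | $w_{t,i}$ | $H$ | $\nu$ |
|---|---|---|---|
| Perceptron | $1$ for one arbitrary $i\in S_t$, else $0$ | $0$ | $1$ |
| Batch Perceptron | $\mathbf 1[i\in S_t]/n$ | $0$ | $n$ |
| Normalized Batch Perceptron | $\mathbf 1[i\in S_t]/\lvert S_t\rvert$ | $0$ | $1$ |
| LR+GD | $q_{t,i}/n$ | $\log(2n)$ | $2n$ |
| Normalized LR+GD | $q_{t,i}/\sum_lq_{t,l}$ | $\log(2n)$ | $1$ |

As long as $\theta^t$ does not solve (2), each method satisfies
$$\frac1\nu\le p_t:=\sum_iw_{t,i}\le1,\qquad\sum_iw_{t,i}h_i(\theta^t)\le Hp_t. \tag{4}$$
For the perceptrons this is immediate. For the logistic methods, some $q_{t,i}$ is at least $1/2$, and $h_i(\theta^t)\le\log(1/q_{t,i})$. Jensen's inequality then bounds the weighted mean of the $h_i(\theta^t)$ by $\log(n/\sum_lq_{t,l})\le\log(2n)$.

> **For linear models, the margin controls how long these methods run. Does the same hold for a nonconvex model, on every dataset?**

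### 1.2 Previous Work

**Gradient descent as a perceptron.** For linear models, Tyurin (2025) showed that LR+GD becomes Batch Perceptron as $\gamma\to\infty$, and applied the argument of Novikoff (1962). He left nonlinear models open. Later, Tyurin (2026) reduced GD on a convolutional model of the form (1) to a quadratic perceptron, and proved an iteration bound for a particular dataset with two samples.

**Global convergence for two-layer networks.** Perceptron-type proofs are known for linearly separable data (Brutzkus et al. 2018) and in the kernel regime (Ji and Telgarsky 2020). Wide quadratic networks have benign landscapes (Du and Lee 2018), but this does not give a rate. Rates are known under restricted isometry (Li, Ma, and Zhang 2018) and for noise-perturbed flows at infinite width (Wei et al. 2019).

**Multiplicative weights and Oja's algorithm.** Matrix Winnow (Warmuth 2007) has a mistake bound that is logarithmic in $d$, but it uses matrix exponentials. For commuting matrices, GD on a quadratic parametrization imitates Winnow (Amid and Warmuth 2020). This equivalence with mirror descent depends on commutativity (Li et al. 2022).

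Technically, our closest predecessors are two recent papers on online PCA. One shows that Oja's algorithm with a fixed step size can have linear regret (arXiv:2612.14446). The other shows that a *random* step size gives nearly optimal regret on sequences fixed in advance (arXiv:2612.21107). The discovery that a random step size overcomes noncommutativity belongs to the latter paper. Neither result applies directly to (3), where the matrices $B_t$ are generated by the network and depend on its randomness. Random learning rates for individual neurons were proposed as a practical method by Blier, Wolinski, and Ollivier (2019).

## 2 Contributions

To our knowledge, we give the first Novikoff-type theorem for the quadratic perceptron on general datasets.

**1)** All five methods solve (2), without added noise and at any initialization scale (Section 4). The reason is that the outer weight $c_j$ acts as a private step size of neuron $j$. We show that one draw of the network contains an exponentially growing neuron for *every* sequence that training can generate (Section 3). This replaces the lower bound on the norm in Novikoff's proof.

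**2)** With equal outer weights, no such theorem holds. We construct a dataset on which the perceptron returns exactly to its random initialization (Section 5).

**3)** With a neuron-wise weight decay, the step size $1/R$ is allowed, and the rate becomes $\widetilde{\mathcal O}(R^2/\mu^2)$. The same steps minimize any convex Lipschitz function of $X(\theta)$ (Section 6). The perceptron bounds also extend to smooth non-quadratic neurons with small initialization (Section 7).

The rates are expressed through
$$\kappa:=\frac{\mu^2}{80R^2\log(eR/\mu)},\qquad L:=\log\left(128\,d\left(m+\frac{H}{\kappa R\sigma^2}\right)\right). \tag{5}$$
The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

## 3 Some Neuron Always Grows

In this section $R=1$, so $\mu\in(0,1]$. Consider symmetric matrices $B_0,\dots,B_{T-1}$ and numbers $p_t$ with $\|B_t\|\le p_t\le1$ and $\tau:=\sum_tp_t>0$. We call this sequence *regular* if $\lambda_{\max}(\sum_tB_t)\ge\mu\tau$.

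Sequences generated by (3) and (4) are regular, as one sees by pairing $\sum_tB_t$ with the maximizer in Assumption 1.1. Let $v$ be a unit top eigenvector of $\sum_tB_t$, and define
$$\Pi(\eta):=(I+\eta B_{T-1})\cdots(I+\eta B_0),\qquad P(\eta):=v^\top\Pi(\eta)v.$$

The next theorem is the form of the random step size phenomenon that we need. Its proof uses the boundary-value argument behind the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel (2017).

**Theorem 3.1.** *For every $\gamma\in(0,1]$ and every regular sequence, the set of $c\in[0,1]$ such that*
$$|P(\gamma c)|\ge\exp\left(\kappa\gamma\tau+\gamma^2c^2\tau/2\right)$$
*has Lebesgue measure at least $\kappa$.*

*Proof.* **Step 1.** Let $G(w):=P(w)/\prod_t(1+wp_t)$. If $\operatorname{Re}w\ge0$ and $\lambda\in[-p_t,p_t]$, then $|1+w\lambda|\le|1+wp_t|$. Since $I+wB_t$ is normal, $|G|\le1$ on the right half-plane. Moreover, $G(0)=1$ and $G'(0)=-D$, where
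$$D:=\tau-\sum_tv^\top B_tv\le(1-\mu)\tau.$$

Fix $\alpha>0$. For $\operatorname{Re}\xi>0$ we have $1+\xi^2\notin(-\infty,1]$, so its principal square root has positive real part. Thus $Q(\xi):=G(\alpha/\sqrt{1+\xi^2})$ is holomorphic, not identically zero, and bounded by $1$ on the right half-plane. Every such function satisfies the Poisson–Jensen inequality (Garnett 1981, Ch. II), which is the first step in
$$\log|Q(x)|\le\frac1\pi\int_{\mathbb R}\frac{x\log|Q(iy)|}{x^2+y^2}\,dy\le\frac{x}{\pi(x^2+1)}\int_{-1}^1\log\left|G\left(\frac{\alpha}{\sqrt{1-y^2}}\right)\right|dy,\qquad x>0.$$
The second step uses $\log|Q|\le0$.

Multiply by $x$ and let $x\to\infty$. The left side tends to $-\alpha D$. Substituting $y=\cos\omega$ on the right, we obtain
$$-D\le\mathbb E\left[\frac{\log|G(\eta)|}{\eta}\right],\qquad\eta:=\frac{\alpha}{\sin\omega},\quad\omega\sim\mathrm{Unif}(0,\pi/2). \tag{6}$$

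**Step 2.** Let $\ell:=\log(e/\mu)$, $\zeta:=\mu/(10\ell)$, and $\alpha_0:=\gamma\zeta/2$. Average (6) over $\alpha\sim\mathrm{Unif}[\alpha_0,2\alpha_0]$, independent of $\omega$. Now $\eta\ge\alpha_0$, and the density of $\eta$ is at most $1/\alpha_0$.

Since $\sin\omega\ge2\omega/\pi$, we have $\mathbb P(\eta>y)\le2\alpha_0/y$. Using $\gamma\le1$ and $\log\ell\le\ell-1$, we get
$$\mathbb P(\eta>\gamma)+\mathbb E\min\{\eta,\gamma\}\le\zeta\left(2+\log\frac1\zeta\right)\le\frac{\mu(2\ell+\log10)}{10\ell}\le\frac\mu2. \tag{7}$$

Define $Y:=\frac{\log|P(\eta)|}{\eta\tau}-\frac\eta2$. We have $Y\le1$ because $|P(\eta)|\le e^{\eta\tau}$. The bound $\log(1+\eta p_t)\ge\eta p_t-\eta^2p_t/2$ gives
$$\frac{\log|G(\eta)|}{\eta\tau}\le Y-1+\eta.$$
The integrand in (6) is nonpositive, so we may discard the event $\eta>\gamma$. Hence
$$\mu-1\le\mathbb E\big[(Y-1+\eta)\mathbf 1[\eta\le\gamma]\big].$$
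By (7), $\mathbb E[Y\,\mathbf 1[\eta\le\gamma]]\ge\mu/2$. Since $Y\le1$, it follows that $\mathbb P(\eta\le\gamma,\ Y\ge\mu/4)\ge\mu/4$.

By the density bound, the set of $\eta\in[\alpha_0,\gamma]$ with $Y\ge\mu/4$ has Lebesgue measure at least $\alpha_0\mu/4=\kappa\gamma$. On this set,
$$\log|P(\eta)|\ge\frac{\mu\eta\tau}4+\frac{\eta^2\tau}2\ge\kappa\gamma\tau+\frac{\eta^2\tau}2.$$
It remains to put $c=\eta/\gamma$. ∎

The good set in Theorem 3.1 depends on the sequence, and during training the sequence depends on the $c_j$. We therefore need a uniform statement. Say that a regular sequence is *caught* if, for some $j\in[m]$,
$$\|\Pi(\gamma c_j)z_j\|\ge\frac1{4\sqrt d}\exp\left(\kappa\gamma\tau+\gamma^2c_j^2\tau/2\right). \tag{8}$$

**Theorem 3.2.** *Let Assumption 1.2 hold, $\gamma\in(0,1]$, $\delta\in(0,1)$, and $\Gamma\ge1$. Each of the following holds with probability at least $1-\delta$, where $C_0$ is an absolute constant.*

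1. *All members of a fixed family of $N$ regular sequences are caught, if $m\ge11\kappa^{-1}\log(N/\delta)$.*
2. *All regular sequences with $\gamma\tau\le\Gamma$, of any length, are caught, if $m\ge C_0\kappa^{-1}\big(d(\Gamma+\log d)\log(1/\kappa)+\log(2/\delta)\big)$.*

*Proof.* For a regular sequence, let $\psi(c):=e^{-\kappa\gamma\tau-\gamma^2c^2\tau/2}\,\Pi(\gamma c)^\top v$. Inequality (8) holds whenever $\psi(c_j)^\top z_j\ge1/(4\sqrt d)$. By Theorem 3.1, $\|\psi(c_j)\|\ge1$ with probability at least $\kappa$.

For a unit vector $u$, we have $\mathbb E(u^\top z_j)^2=1/d$ and $\mathbb E(u^\top z_j)^4\le3/d^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(u^\top z_j\ge1/(2\sqrt d))\ge3/32$. Thus
$$\mathbb P\left(\psi(c_j)^\top z_j\ge\frac1{2\sqrt d}\right)\ge\frac{3\kappa}{32}>\frac\kappa{11}. \tag{9}$$
Independence and a union bound prove the first claim.

For the second claim, note that $\psi$ is entire and $\|\psi(c)\|\le e^{4\Gamma}$ on the complex circle $|c|=2$. Let $\hat\psi$ be its Taylor polynomial of degree less than $K:=\lceil6\Gamma+\log_2(16\sqrt d)\rceil$. By Cauchy's estimates,
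$$\|\psi(c)-\hat\psi(c)\|\le e^{4\Gamma}2^{1-K}\le\frac1{8\sqrt d}\qquad\forall c\in[0,1].$$
By (9), the event $\hat\psi(c_j)^\top z_j\ge3/(8\sqrt d)$ has probability greater than $\kappa/11$, and it implies (8). This event says that the point $(z_j,c_jz_j,\dots,c_j^{K-1}z_j)\in\mathbb R^{dK}$ lies in a certain halfspace. Only the halfspace depends on the sequence.

We finish with the $\varepsilon$-net theorem (Haussler and Welzl 1987; Blumer et al. 1989). It states that, with probability at least $1-\delta$, an i.i.d. sample in $\mathbb R^k$ of size at least
$$\max\left\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8(k+1)}\varepsilon\log_2\frac{13}\varepsilon\right\}$$
meets every halfspace of probability greater than $\varepsilon$. Take $k=dK$ and $\varepsilon=\kappa/11$. ∎

## 4 The Generalized Perceptron and LR+GD Always Find a Separator

For an iteration bound $T_*$ and $\delta\in(0,1)$, we say that the network is *wide enough* if
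$$m\ge C\left(\frac{dL\log(1/\kappa)}{\kappa^2}+\frac{\log(2/\delta)}{\kappa}\right), \tag{W1}$$
where $C$ is a sufficiently large absolute constant. For the single-sample Perceptron, it is also sufficient that
$$m\ge\frac{11}{\kappa}\left(T_*\log n+\log\frac1\delta\right). \tag{W2}$$
Since $L$ is logarithmic in $m$, both conditions hold for all large $m$. Condition (W1) requires $\widetilde{\mathcal O}(dR^4/\mu^4)$ neurons.

**Theorem 4.1** (Proof in Appendix A). *Let Assumptions 1.1 and 1.2 hold, and let $0<\gamma\le\kappa/R$. Take any of the five methods. If the network is wide enough, then with probability at least $1-\delta$ the method solves (2) after at most*
$$T_*=\left\lceil\frac{2\nu L}{\kappa\gamma R}\right\rceil$$
*iterations. For Perceptron, this holds simultaneously for all choices of the misclassified samples.*

With $\gamma=\kappa/R$, the rate is $\widetilde{\mathcal O}(\nu R^4/\mu^4)$. As for linear models, the unnormalized methods pay a factor of order $n$. The allowed step size does not depend on $\sigma$, although the curvature of the loss can grow like $\sigma^2$. Thus the theorem covers the non-stable regime, where the descent lemma is unavailable.

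*Remark.* One could instead run the linear perceptron on the $d^2$ entries of $\Phi(a)$. Its bound involves Frobenius norms. It is no worse than ours for rank-one features, but it can be exponentially worse in the dimension. Let $\Phi(a)=\operatorname{diag}(a)$, let the $a_i$ be the rows of a Hadamard matrix, and let $y_i$ be a fixed coordinate of $a_i$. Then $R=\mu=1$, and Theorem 4.1 gives $\mathcal O(\log(dm))$ steps for Perceptron. The linear perceptron started at zero makes $d$ mistakes because the samples are orthogonal.

## 5 Equal Outer Weights Can Fail Forever

One might expect width alone to be responsible for Theorem 4.1. It is not.

**Theorem 5.1.** *There is an absolute constant $\mu_0>0$ such that, for every $\gamma\in(0,1]$, some dataset with $R=1$ and $\mu\ge\mu_0$ has the following property. Let $c_1=\dots=c_m=1$, and let $\theta^0$ be as in Assumption 1.2. With probability tending to $1$ as $m\to\infty$, Perceptron and Normalized Batch Perceptron are periodic and never solve (2).*

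The first part of the proof uses the same noncommutativity obstruction as arXiv:2612.14446. The second part builds a clock that makes the algorithm select the bad sequence by itself.

*Proof.* **A closed loop with a positive margin.** Let $U=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $V=\operatorname{diag}(1,-1)$. Since $UV=-VU$,
$$E:=e^Ue^Ve^U=\cosh1\cosh2\cdot I+\cosh1\sinh2\cdot U+\sinh1\cdot V.$$
This matrix has eigenvalues $e^{\pm r}$, where $\cosh r=\cosh1\cosh2$, so $r>1$. Moreover, $\log E=\frac r{\sinh r}(E-\cosh r\cdot I)$.

Take $M_1=M_3=e^U$, $M_2=e^V$, and $M_4=E^{-1}$. Then $M_4M_3M_2M_1=I$, while
$$\sum_{s=1}^4(\log M_s)_{11}=1-\frac{r\sinh1}{\sinh r}=:4\beta>0.$$
Multiply the $M_s$ by positive scalars with product $1$ so that $(\log M_s)_{11}=\beta$ for every $s$.

Let $\Lambda:=\max_s\|\log M_s\|$, $N:=\lceil2\Lambda/\gamma\rceil$, and $n:=4N$. For $(s-1)N<i\le sN$, define $D_i:=(M_s^{1/N}-I)/\gamma$. Then
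$$\|D_i\|\le\frac{2\Lambda}{N\gamma}\le1,\qquad(D_i)_{11}\ge\frac{\beta}{N\gamma}\ge\frac\beta{2\Lambda+1}=:\mu_0,$$
where the second bound uses $e^x-1\ge x$. Also, $(I+\gamma D_n)\cdots(I+\gamma D_1)=I$, and all partial products have norm at most $e^{4\Lambda}$.

**A clock.** Let $k:=\lceil1/\gamma\rceil$, $\rho:=1+1/k$, $\lambda_+:=(\sqrt\rho-1)/\gamma$, and $\lambda_-:=\lambda_+/\sqrt\rho$. Then
$$0<\lambda_-<\lambda_+\le1,\qquad(1+\gamma\lambda_+)^2=\rho,\qquad(1-\gamma\lambda_-)^2=1/\rho.$$
Add $n$ groups of coordinates $\mathcal G_1,\dots,\mathcal G_n$, indexed cyclically. The first has size $(k+1)b=\rho kb$ and the others have size $kb$, for an integer $b$ chosen below.

Let $A_i$ be block diagonal. It equals $D_i$ on the first two coordinates, $-\lambda_-I$ on $\mathcal G_i$, $\lambda_+I$ on $\mathcal G_{i+1}$, and zero elsewhere. Then $\|A_i\|\le1$, and $X=e_1e_1^\top$ has margin at least $\mu_0$. Applying samples $1,\dots,n$ in this order multiplies every neuron by the identity matrix.

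It remains to show that the algorithm follows this order. Let $Z_t:=\frac d{m\sigma^2}\sum_j\theta_j^t(\theta_j^t)^\top$, so that $h_l(\theta^t)$ has the sign of $\langle A_l,Z_t\rangle$. Suppose first that $Z_0=I$. After samples $1,\dots,i-1$ have been applied, $Z_{i-1}$ has trace $\rho kb$ on $\mathcal G_i$ and trace $kb$ on every other group. The groups therefore contribute the following to $\langle A_l,Z_{i-1}\rangle$:

- exactly $kb\lambda_+(1-\sqrt\rho)<0$ if $l=i$;
- at least $kb(\lambda_+-\lambda_-)>0$ if $l\ne i$.

The first two coordinates contribute at most $2e^{8\Lambda}$ in absolute value. For $b$ large enough, $S_{i-1}=\{i\}$ for all $i\in[n]$, and all the inequalities are strict.

These are finitely many strict linear inequalities in $Z_0$, so they hold in a neighborhood of $I$. By the law of large numbers, $Z_0$ lies in this neighborhood with probability tending to $1$. On this event the two methods coincide, and $\theta^n=\theta^0$. ∎

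A single neuron $e_1$ separates this dataset. Moreover, for all sufficiently small $\gamma$, Theorem 4.1 shows that both methods succeed on it once the outer weights are drawn from $[0,1]$.

## 6 A New Method with Weight Decay Yields the Novikoff Rate

Theorem 4.1 needs a small step size because neurons with large $c_j$ can grow through the second-order term $\gamma^2c_j^2\|B_t\theta_j\|^2$. We offset this term neuron by neuron:
$$\theta_j^{t+1}=\frac1{\sqrt{1+c_j^2}}\left(\theta_j^t+\frac{c_j}RB_t\theta_j^t\right). \tag{10}$$
This is step (3) with $\gamma=1/R$, followed by weight decay. The update does not use $\mu$.

**Theorem 6.1** (Proof in Appendix B). *Let Assumptions 1.1 and 1.2 hold. Run (10) with the weights of Perceptron, Normalized Batch Perceptron, or Normalized LR+GD. If the network is wide enough, then with probability at least $1-\delta$ the method solves (2) after at most*
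$$T_*=\left\lceil\frac L\kappa\right\rceil=\left\lceil\frac{80R^2}{\mu^2}\,L\log\frac{eR}\mu\right\rceil$$
*iterations. For Perceptron, this holds simultaneously for all choices of the misclassified samples.*

By (W2), Perceptron needs only $\widetilde{\mathcal O}(R^4/\mu^4)$ neurons. Random outer weights remain essential: with equal ones, the decay is a common scalar factor, and the method still fails on the dataset of Theorem 5.1 with $\gamma=1$.

As an online mistake bound, the rate is optimal up to logarithms, by the classical argument. Take $\Phi(a)=\begin{pmatrix}0&a^\top\\a&0\end{pmatrix}$ and $k=\lfloor R^2/\mu^2\rfloor$ orthogonal samples of norm $R$ with independent random labels. The margin is at least $R/\sqrt k\ge\mu$, and every online algorithm makes $k/2$ mistakes in expectation.

The method also works without separability. Let $F$ be a convex differentiable function of a symmetric matrix with $\|\nabla F\|\le R$ in operator norm. The logistic loss on an arbitrary dataset is an example. With $B_t=-\nabla F(X(\theta^t))$, step (10) is GD with weight decay on the nonconvex function $F(X(\theta))$.

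**Theorem 6.2** (Proof in Appendix C). *Let $\varepsilon\in(0,1]$ and $W>0$. In place of (5), set $\kappa=\varepsilon^2/(80\log(e/\varepsilon))$ and $L=\log(64dm/\kappa)$. Let Assumption 1.2 hold with $\sigma^2=W/m$, and let (W1) hold. With probability at least $1-\delta$, for every such $F$ and $T=\lceil L/\kappa\rceil$,*
$$\frac1T\sum_{t<T}F(X(\theta^t))\le\min_{X\succeq0,\ \operatorname{tr}X\le W}F(X)+2\varepsilon RW.$$

## 7 The Bounds Extend to Smooth Neurons

Now let $g(a;\theta)=\sum_jc_j\phi(a;\theta_j)$, where $\phi(a;\cdot)$ is twice continuously differentiable, $\phi(a;0)=0$, and $\nabla\phi(a;0)=0$. Examples are SwiGLU units and convolutional channels $v^\top\tanh(u*a)$. The tangent kernel of such a network vanishes at the origin. Set $\Phi(a):=\nabla^2\phi(a;0)$. The methods use the true gradients, so $c_jB_t\theta_j^t$ in (3) and (10) is replaced by $\sum_iw_{t,i}\nabla_{\theta_j}h_i(\theta^t)$.

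**Theorem 7.1** (Proof in Appendix D). *Take a perceptron method ($H=0$) that satisfies the hypotheses of Theorem 4.1 or 6.1 for this $\Phi$. With probability at least $1-\delta$ over $(c_j,z_j)_{j\le m}$, there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, the method applied to the smooth network solves (2) within the same $T_*$ iterations.*

## 8 Conclusion

**1.** Novikoff's argument extends to nonconvex quadratic networks. Mistakes limit the total norm, while the margin forces one neuron to grow exponentially.

**2.** Overparameterization alone does not make the perceptron converge. Taking equal outer weights, a common simplification in theory, can turn a convergent method into a periodic one.

**3.** With weight decay, gradient steps attain the $\widetilde{\mathcal O}(R^2/\mu^2)$ rate of matrix multiplicative weights without matrix exponentials.

## 9 Future Work

**Rates and width.** We do not know whether the rate $R^4/\mu^4$ without weight decay is tight. We also do not know whether the batch methods need width proportional to $d$, and we do not estimate $\sigma_0$ in Theorem 7.1.

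**Other models.** It is natural to ask what happens when the $c_j$ are trained. A polynomial guarantee for neurons of arbitrary degree is unlikely. With one sample and quartic neurons, (2) asks for a point where a given quartic form is positive. Under the exponential time hypothesis, this is hard even at constant margin (Harrow and Montanaro 2013).

## Appendix A: Proof of Theorem 4.1

Replace $(A_i,\theta,\gamma,\mu,\sigma^2)$ by $(A_i/R,\sqrt R\,\theta,\gamma R,\mu/R,R\sigma^2)$. This preserves the $h_i$, the steps, $\kappa$, and $L$. We may therefore assume $R=1$ and $\gamma\le\kappa$.

Call a run of $T$ steps *admissible* if (4) holds for $t=0,\dots,T-1$. It suffices to exclude admissible runs of length $T_*$.

Under (W1), work on the event of Theorem 3.2(2) with $\Gamma=3L/\kappa$. Under (W2), work on the event of Theorem 3.2(1) for the $n^{T_*}$ sequences of $T_*$ single samples.

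Suppose that an admissible run of length $T_*$ exists. Cut it at the first $T$ for which $\tau=\sum_{t<T}p_t$ satisfies $s:=\kappa\gamma\tau/2\ge L$. Such a $T\le T_*$ exists because $p_t\ge1/\nu$. We have $\gamma\tau\le2L/\kappa+1\le3L/\kappa$, and for Perceptron $T=T_*$. In either case, the sequence is caught.

Let $N_t:=\sum_j\|\theta_j^t\|^2$. By (8),
$$N_T\ge\frac{\sigma^2e^{4s}}{16d}.$$
On the other hand, (3) and (4) give
$$N_{t+1}=N_t+4\gamma\sum_iw_{t,i}h_i(\theta^t)+\gamma^2\sum_jc_j^2\|B_t\theta_j^t\|^2\le(1+\gamma^2p_t)N_t+4\gamma Hp_t.$$
Unrolling and using $\gamma^2\tau\le2s$, we obtain
$$N_T\le e^{\gamma^2\tau}(m\sigma^2+4\gamma H\tau)\le\sigma^2e^{2s}\left(m+\frac{8sH}{\kappa\sigma^2}\right).$$
Since $s\ge L\ge1$, the two bounds on $N_T$ yield
$$e^{2s}\le128\,s\,d\left(m+\frac H{\kappa\sigma^2}\right)=se^L<e^{s+L}.$$
This contradicts $s\ge L$. ∎

## Appendix B: Proof of Theorem 6.1

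Rescale to $R=1$ as in Appendix A, and use the same events with $\gamma=1$. Suppose that (4) holds for $T=T_*$ steps of (10). Here $p_t=1$ and $\tau=T\le3L/\kappa$, so the sequence is caught. Let $s:=\kappa T\ge L$ and
$$\Psi_t:=\sum_j(1+c_j^2)\|\theta_j^t\|^2.$$
Since $\|B_t\|\le1$,
$$\Psi_{t+1}=\sum_j\|\theta_j^t+c_jB_t\theta_j^t\|^2\le\Psi_t+4\langle B_t,X(\theta^t)\rangle. \tag{11}$$
By (4), the inner product is at most $H$. Thus $\Psi_T\le2m\sigma^2+4HT$.

For the neuron in (8), the inequality $1+c_j^2\le e^{c_j^2}$ gives
$$\Psi_T\ge\|\theta_j^T\|^2=\frac{\sigma^2\|\Pi(c_j)z_j\|^2}{(1+c_j^2)^T}\ge\frac{\sigma^2e^{2s}}{16d}. \tag{12}$$
Therefore
$$e^{2s}\le16d\left(2m+\frac{4sH}{\kappa\sigma^2}\right)\le se^L<e^{s+L},$$
which contradicts $s\ge L$. ∎

## Appendix C: Proof of Theorem 6.2

Dividing $F$ by $R$, assume $R=1$. Work on the event of Theorem 3.2(2) with $\mu=\varepsilon$, $\gamma=1$, and $\Gamma=3L/\kappa$. This event does not depend on $F$. Take $p_t=1$ for all $t$.

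Let $X_t:=X(\theta^t)$ and $\lambda:=\max\{0,\lambda_{\max}(\sum_{t<T}B_t)\}\le T$. Fix $X\succeq0$ with $\operatorname{tr}X\le W$. Convexity, (11), and $\Psi_0\le2W$ give
$$\sum_{t<T}\big(F(X_t)-F(X)\big)\le\sum_{t<T}\langle B_t,X-X_t\rangle\le W\lambda+\frac W2-\frac{\Psi_T}4.$$

If $\lambda<\varepsilon T$, the right side is at most $\varepsilon WT+W/2$.

Otherwise the sequence is regular, so it is caught and (12) holds with $s=\kappa T\ge L$. Since $e^{2s}\ge se^L=64dmT$, we get $\Psi_T\ge4WT$. The right side is then at most $W/2$.

In both cases, dividing by $T\ge1/\varepsilon$ proves the claim. ∎

## Appendix D: Proof of Theorem 7.1

When $H=0$, neither $T_*$ nor the events used in Appendices A and B depend on $\sigma$. Work on the relevant event. Suppose that, along a sequence $\sigma\to0$, the method makes $T_*$ steps on the smooth network without solving (2).

A perceptron method has finitely many possible weight sequences $(w_t)_{t<T_*}$. Passing to a subsequence, we may assume that the weights do not depend on $\sigma$.

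By Taylor's theorem,
$$\nabla\phi(a_i;u)=\Phi(a_i)u+o(\|u\|),\qquad\phi(a_i;u)=\tfrac12u^\top\Phi(a_i)u+o(\|u\|^2).$$
By induction on $t$, the points $\theta^t/\sigma$ converge to the iterates of the quadratic model (1) that start at $(z_1,\dots,z_m)$ and use the same weights. Dividing $\sum_iw_{t,i}h_i(\theta^t)\le0$ by $\sigma^2$ and passing to the limit shows that these iterates satisfy (4) with $H=0$ for $T_*$ steps. Appendices A and B exclude such a run. ∎
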